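# Polynomial-Time Rule Selection down to the Counting Threshold for Large Random Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic rule prescribes the masses that a distribution on $n$ points gives to the clusters of a partition. When $K$ rules conflict, one wants a large subset that can be obeyed exactly. We study random partitions into $m$ clusters, where $n/m\ge(\log n)^{17}$, with masses chosen by an adversary who sees the partitions. For $(\log K)^2\le c\varepsilon\log n$, we find in randomized polynomial time every distribution that satisfies random rules of combined size at least $(1+\varepsilon)n$. These rules may be a vanishing minority, and the remaining rules may have adversarial partitions. If all partitions are random and $K=O(n/m)$, a deterministic and noise-stable algorithm reaches the same threshold for $K$ up to a small power of $n$. The threshold is optimal for listing: at combined size $(1-\varepsilon)n$ there can be superpolynomially many maximal consistent subsets. Both algorithms rest on a norm inequality for products of random partition matrices that holds for all bounded coefficients at once.

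## 1 Introduction

A rule summarizes a distribution by what it does on a coarse partition, and *realization* recovers a distribution from such summaries. Summaries gathered in different contexts tend to disagree. Fitting all of them on average usually satisfies none, so realization has to be accompanied by *selection*: deciding which rules to keep.

Yu, Li and Varshney [1] posed this problem with music composition as their example, and modeled it by a bi-convex program. Their Theorem 2 concerns the program without its penalty on the distribution. It says that if a global optimum selects a consistent set, then that set has the largest possible combined size. Their solver is not guaranteed to find a global optimum, and maximum feasible subsystem problems are NP-hard in general [2]. This leaves open when the largest consistent set can actually be computed.

Two difficulties arise. The first is that *the consistent rules may be a minority*. Convex decoders [3–5] return one answer, so they cannot handle this case for all targets. List-decodable regression [6, 7] can, and it becomes efficient when equations come in batches [8, 9]. The second difficulty is that *there may be few equations to spare*. When a fraction $\alpha$ of the batches is genuine, the guarantee of [8] uses $\tilde O(n/\alpha^2)$ genuine batches, and that of [9] uses polynomially many. Counting unknowns suggests that slightly more than $n$ genuine equations should suffice. Polynomial-time decoders reach the analogous limit for structured codes [10, 11], but a rule system is not designed for decoding. Random sample consensus [12] reaches it by guessing about $n/m$ consistent rules, at a cost exponential in $n/m$.

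Our main contribution is that, for large random partitions, it suffices to guess $O(\varepsilon^{-1}\log K)$ consistent rules. These few rules contain far too few equations to determine the realization. Nevertheless, one strongly over-relaxed pass through them predicts any given linear measurement of it, and such predictions identify the rules to delete. In the ranges stated in Sec. 3, this gives polynomial-time selection whenever the consistent random rules have combined size $(1+\varepsilon)n$.

The method also applies to Gaussian equations. For noiseless regression with batches of size $n^{1-o(1)}$, in the range of Theorem 1, it list-decodes from $(1+\varepsilon)n$ genuine equations against adversarial covariates and labels. To our knowledge, no earlier polynomial-time guarantee reaches this number.

## 2 The Formalism: Rules, Selection, and Random Partitions

**Probabilistic Rule** As in [1], a rule on $\mathcal X=[n]$ is a pair $(A,b)$. The matrix $A$ has entries in $\{0,1\}$ with one 1 per column, and encodes a partition. The *target* $b$ is a probability vector, which we take to be rational. The *size* of the rule is the number of rows of $A$. A vector $p$ *satisfies* the rule if $Ap=b$.

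**Selection** A set of rules is *consistent* if some $p$ in the simplex $\Delta^n$ satisfies all of them. Its *combined size* is the sum of their sizes. For a set $S$ of rules, the root mean Brier score is
$$\mathrm{err}_S(p)=\Big(\frac1{|S|}\sum_{r\in S}\|A_rp-b_r\|^2\Big)^{1/2}.$$
Norms are Euclidean or operator norms, and logarithms are natural. Running time is measured against the bit length of the input.

**Random Partitions** Draw independent uniform maps $h_1,\dots,h_K:[n]\to[m]$, and let $A_r\in\{0,1\}^{m\times n}$ encode $h_r$. We call these the *drawn partitions*. The number
$$\kappa=n/m$$
is both the mean cluster size and the number of rules whose combined size is $n$. Throughout, $c_0>0$ is a sufficiently small absolute constant and
$$(\log n)^{17}\le\kappa\le K\le n^{c_0}.\tag{1}$$
"With high probability" refers to the drawn partitions as $n\to\infty$, with $\varepsilon$ and $\Lambda$ below fixed.

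**Centered Rules** For a rule of size $m$, put $\beta=1-1/m$ and
$$\bar A_r=\big(I-\tfrac1m\mathbf 1\mathbf 1^\top\big)A_r,\qquad \bar b_r=b_r-\tfrac1m\mathbf 1,\qquad B_r=\bar A_r^\top\bar A_r-\beta I,\qquad Z_r=-B_r/\beta .$$
Then $\|\bar A_rp-\bar b_r\|\le\|A_rp-b_r\|$. The entries of $\bar A_r^\top\bar A_r$ are
$$g_r(u,v)=\mathbb 1\{h_r(u)=h_r(v)\}-1/m,$$
and $B_r$ is the same matrix with its diagonal set to zero.

## 3 Selection at the Counting Threshold

We state the guarantees here and describe the solvers in Sec. 4. All proofs are in the supplementary material.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for each $\varepsilon\in(0,1)$, a randomized polynomial-time algorithm has the following guarantee. Assume (1) and $(\log K)^2\le c\varepsilon\log n$. With high probability, the following holds for every set $\mathcal R$ of at most $K$ rules, with arbitrary partitions and targets.*

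*Given $\mathcal R$, $m$ and $K$, the algorithm outputs with probability $1-o(1)$ a list containing every $p$ that satisfies at least $(1+\varepsilon)\kappa$ rules of $\mathcal R$ whose partitions are among the drawn ones.*

The rule set may depend on the drawn partitions, and the algorithm is not told which rules use them. A partition may appear with several targets. If all partitions in $\mathcal R$ are drawn ones, checking the list against $\Delta^n$ and the rules yields every maximal consistent subset of combined size at least $(1+\varepsilon)n$. In particular, it yields the maximum in [1, Thm. 2] whenever that maximum is this large.

**Corollary 1.** *Let $n,m,K,\varepsilon$ be as in Theorem 1. Suppose at least $(1+\varepsilon)n/m$ batches each consist of $m$ independent standard Gaussian covariates in $\mathbb R^n$, with noiseless linear labels given by a vector $p$. An adversary who sees them adds arbitrary batches, up to $K$ in total. Then polynomially many arithmetic operations produce a list of at most $n$ vectors that contains $p$ with probability $1-o(1)$.*

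The second theorem allows many more rules, and also noise. In exchange, all partitions are random and the selected rules form a constant fraction.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ and integer $\Lambda\ge2$, there are $c,C>0$ and a deterministic algorithm with the following guarantee. Assume (1) and $K\le\min\{\Lambda\kappa,n^c\}$. With high probability, the following hold for all targets $b_1,\dots,b_K$ on the drawn partitions.*

*(1) Given $\tau\in(0,1)$, the algorithm outputs a list in time polynomial in the input length and $\log(1/\tau)$. For every $p\in\mathbb R^n$ and every $S$ with $|S|\ge(1+\varepsilon)\kappa$, some $q$ on the list has $\|q-p\|\le C(\mathrm{err}_S(p)+\tau)$.*

*(2) At most $C$ distributions satisfy $(1+\varepsilon)\kappa$ or more of the rules, and all of them are found exactly in polynomial time.*

Just below the threshold, the maximal consistent subsets can be too numerous to list.

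**Proposition 1.** *Fix $\varepsilon\in(0,1)$, and assume (1) and $K\ge2\kappa$. With high probability, there are targets on the drawn partitions for which $2^{\Omega(\kappa)}$ maximal consistent subsets have combined size at least $(1-\varepsilon)n$.*

## 4 Alternating Solvers for Realization and Selection

Like the solver of [1], ours alternate between fitting the current pool of rules and revising that pool. The revision is guided by a short guessed sequence of rules.

### 4.1 The Sweep: for Prediction

Let $\mathbf r=(r_1,\dots,r_J)$ be a sequence of distinct rules of size $m$. Starting from $q^{(0)}=q$, set
$$q^{(i)}=q^{(i-1)}+\beta^{-1}\bar A_{r_i}^\top\big(\bar b_{r_i}-\bar A_{r_i}q^{(i-1)}\big),\qquad \mathrm{Sweep}(q,\mathbf r)=q^{(J)}.$$
This is a block Kaczmarz pass [13] in which each step is about $\kappa$ times as long as a projection. For any $p$, write $e_r=\bar b_r-\bar A_rp$. Induction gives
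$$p-\mathrm{Sweep}(q,\mathbf r)=Z_{r_J}\cdots Z_{r_1}(p-q)-\beta^{-1}\sum_{i=1}^JZ_{r_J}\cdots Z_{r_{i+1}}\bar A_{r_i}^\top e_{r_i}.\tag{2}$$

The intuition is as follows. Suppose $p$ satisfies $k$ rules. A sweep through $J$ of them typically multiplies the squared error by $\kappa^J$. However, the $k^J$ possible sweeps err in nearly orthogonal directions. A fixed direction therefore sees a factor of only about $(\kappa/k)^J$, which decays exactly when $km>n$.

To make this precise, regard $\bar A_r$ as a map into the $r$th summand of $\mathbb R^{Km}=\bigoplus_r\mathbb R^m$. For distinct $r_1,\dots,r_j\in[K]$, define the *word with $a$ open ends*, where $a\le j$:
$$W_{\mathbf r}=\begin{cases}B_{r_j}\cdots B_{r_1},&a=0,\\ \bar A_{r_j}B_{r_{j-1}}\cdots B_{r_1},&a=1,\\ \bar A_{r_j}B_{r_{j-1}}\cdots B_{r_2}\bar A_{r_1}^\top,&a=2.\end{cases}$$

**Proposition 2.** *Assume (1). With high probability, the following holds simultaneously for all $a$, all $j\ge1$ with $K^j\le n^{c_0}$, all $k\ge\kappa$, all sets $S_1,\dots,S_j\subseteq[K]$ of size at most $k$, and all coefficients $\Gamma(\mathbf r)\in[-1,1]$:*
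$$\Big\|\sum_{\mathbf r}\Gamma(\mathbf r)W_{\mathbf r}\Big\|\le25\,j\,k^{j/2}\kappa^{(j-a)/2}.\tag{3}$$
*The sum runs over the sequences in $S_1\times\dots\times S_j$ with distinct entries.*

This is a finite analogue of Haagerup's inequality for free groups [14]. It is related to strong convergence of random permutations [15, 16], which controls a given polynomial. We need exponentially many polynomials at once, because the adversary's targets determine $\Gamma$.

### 4.2 The First Solver: for Adversarial Rules

For $t\in\mathcal R$, let $L_t=\{p\in\mathbb R^n:A_tp=b_t\}$, and discard rules with $L_t=\emptyset$. Put $J=\lceil8\varepsilon^{-1}\log K\rceil$. The solver runs $n$ independent trials of the following procedure.

1. Draw a uniform sequence $\mathbf r$ of $J$ distinct rules of size $m$, and keep it for the whole trial. Set $U=\mathcal R$.
2. Let $q$ be the minimum-norm minimizer of $\sum_{t\in U}\mathrm{dist}(q,L_t)^2$. Let $q+z_t$ be the point of $L_t$ nearest to $q$. If $z_t=0$ for all $t\in U$, output $q$ and stop.
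3. Compute $\hat V_t=\langle z_t,\;q+z_t-\mathrm{Sweep}(q,\mathbf r)\rangle$ for $t\in U$. Delete one rule from $U$, chosen with probability proportional to $|\hat V_t|$, and return to step 2.

Optimality of $q$ gives $\sum_{t\in U}z_t=0$. Hence $\sum_t\hat V_t=\sum_t\|z_t\|^2>0$, and step 3 is well defined. Deleting by score follows the filtering methods of robust statistics [17]. Reusing one sample over adaptive rounds is in the spirit of [18].

### 4.3 The Second Solver: for Many Rules

This solver explores a tree of pools, starting from $U=[K]$. Its constants $J$ and $\eta$ depend only on $\varepsilon$ and $\Lambda$. At each pool with $|U|\ge\kappa$, it does the following.

1. Compute $q$ and vectors $(y_t)_{t\in U}$ such that, with $d_t=\bar b_t-\bar A_tq$,
$$\|y_t\|\le1,\qquad\sum_{t\in U}\bar A_t^\top y_t=0,\qquad\sum_{t\in U}\big(\|d_t\|-\langle y_t,d_t\rangle\big)\le\tau.\tag{4}$$
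Add $q$ to the list.
2. For every sequence $\mathbf r$ of $J$ distinct rules of $U$, compute $\hat D_t=\langle y_t,\bar A_t(\mathrm{Sweep}(q,\mathbf r)-q)\rangle$. Create a child pool by deleting the $\lceil\eta\kappa\rceil$ rules with the smallest $\hat D_t$.

Condition (4) describes a primal–dual pair with gap at most $\tau$ for the convex problem $\min_q\sum_{t\in U}\|\bar b_t-\bar A_tq\|$. The ellipsoid method finds one in polynomial time [19].

## 5 Discussion

**Size of the Rules** Both theorems concern few rules with many clusters each. The required length $J$ of a sweep must satisfy $K^J\le n^{c_0}$. The guarantees are asymptotic, and we make no claim about practical problem sizes.

**Random versus Musical Partitions** Musical features such as pitch and interval are strongly dependent, and the theorems do not cover selection among them. Randomness enters the analysis of the solvers only through (3), so any family satisfying (3) has the same guarantees.

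**Below the Threshold** Proposition 1 rules out listing all maximal consistent subsets below the threshold. It does not rule out finding one of largest size. That problem, in which nonnegativity of $p$ matters, remains open here.

# Supplementary Material

## A Proofs of Main Theorems

In the proofs of the two theorems, we assume (3) and take $n$ large. For a set $S$ of $k\ge\kappa$ drawn partitions, $\mathbb E_{\mathbf r}$ denotes the average over sequences of distinct members of $S$. For the lengths $j\le\log n$ that occur,
$$\frac{\beta^{-j}}{k(k-1)\cdots(k-j+1)}\le2k^{-j}.\tag{5}$$
We begin with a lemma used in both proofs.

**Lemma 1.** *Let $S\subseteq[K]$ have size $k\ge\kappa$, and let $x,v\in\mathbb R^n$.*

*(1) If $K^J\le n^{c_0}$, then $\mathbb E_{\mathbf r}|\langle v,Z_{r_J}\cdots Z_{r_1}x\rangle|\le50J(\kappa/k)^{J/2}\|v\|\|x\|$.*

*(2) Let $J_0=J_0(\varepsilon)\ge1$ satisfy $50J_0(1+\varepsilon/4)^{-J_0/2}\le1/2$, and put $H=100J_0^2$. If $K^{J_0}\le n^{c_0}$ and $k\ge(1+\varepsilon/4)\kappa$, then*
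$$\|x\|\le H\Big(\frac1k\sum_{r\in S}\|\bar A_rx\|^2\Big)^{1/2}.$$

*Proof of Lemma 1.* For part (1), apply (3) with $a=0$ and $\Gamma(\mathbf r)=\operatorname{sign}\langle v,W_{\mathbf r}x\rangle$, and then use (5).

For part (2), let $s$ be the root mean square on the right. Average the telescoping identity
$$x=Z_{r_{J_0}}\cdots Z_{r_1}x+\beta^{-1}\sum_{i=1}^{J_0}Z_{r_{J_0}}\cdots Z_{r_{i+1}}\bar A_{r_i}^\top\bar A_{r_i}x$$
over $\mathbf r$. By part (1), the average of the first term has norm at most $\|x\|/2$. The $i$th summand is a multiple of a transposed word with $a=1$ and $j=J_0-i+1$, applied to the vector $(\bar A_rx)_{r\in S}$ of norm $\sqrt k\,s$. By (3) and (5), its average has norm at most $50j(\kappa/k)^{(j-1)/2}s\le50J_0s$. Thus $\|x\|\le\|x\|/2+50J_0^2s$. □

*Proof of Theorem 1.* Take $c=c_0/9$. Then $K^J\le n^{c_0}$, and $J\ge J_0$ for large $n$. Fix a vector $p$ as in the theorem. Let $S$ be the set of rules that $p$ satisfies and whose partitions are drawn ones, and let $k=|S|\ge(1+\varepsilon)\kappa$. These rules have distinct partitions, since $p$ determines their targets.

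**An ideal trial.** Replace the scores $\hat V_t$ by
$$V_t=\langle z_t,\;q+z_t-p\rangle .$$
This trial does not depend on $\mathbf r$. Its scores sum to $R:=\sum_{t\in U}\|z_t\|^2$. For $t\in S$, both $p$ and $q+z_t$ lie in $L_t$, and $z_t$ is normal to $L_t$, so $V_t=0$. The ideal trial therefore never deletes a rule of $S$. After fewer than $K$ deletions, it outputs a vector satisfying all of $S$. By Lemma 1(2), that vector is $p$.

**One step of the actual trial.** Condition on $\mathbf r$ lying in $S$, so that it is a uniform sequence from $S$. Fix a pool $U\supseteq S$ with $R>0$, and put $x=p-q$.

For $t\in S$ we have $\bar A_tx=\bar A_tz_t$, and (3) gives $\|\bar A_t\|\le25\sqrt k$. Lemma 1(2) then yields $\|x\|\le25H\sqrt R$.

By (2), $\hat V_t-V_t=\langle z_t,Z_{r_J}\cdots Z_{r_1}x\rangle$. The choice of $J$ gives $(\kappa/k)^{J/2}\le K^{-2}$. Using Lemma 1(1) and $\sum_t\|z_t\|\le\sqrt{KR}$, we obtain
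$$\mathbb E_{\mathbf r}\sum_{t\in U}|\hat V_t-V_t|\le50JK^{-2}\cdot\sqrt{KR}\cdot25H\sqrt R=1250HJK^{-3/2}R .$$
The two deletion laws are at total variation distance at most $\|\hat V-V\|_1/\|V\|_1$, and $\|V\|_1\ge R$. So the expected distance is at most $1250HJK^{-3/2}$.

**All steps.** Couple the deletions of the two trials maximally for as long as their pools agree. The probability that they ever differ is at most the expected sum of these distances along the pools of the ideal trial. Those pools are independent of $\mathbf r$, so this probability is at most $1250HJK^{-1/2}=o(1)$.

The sequence $\mathbf r$ lies in $S$ with probability at least $K^{-J}\ge n^{-c_0}$. Each trial therefore outputs $p$ with probability at least $n^{-c_0}/2$. It follows that there are at most $2n^{c_0}$ such vectors $p$, and that $n$ trials find all of them with probability $1-o(1)$. Each step recomputes its rational data from the input by linear algebra, so the running time is polynomial. □

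*Proof of Theorem 2.* Put
$$\mu=\frac{\varepsilon}{8H},\quad\delta=\frac{\mu}{2\Lambda},\quad\eta=\frac{\mu^2}{7500\Lambda},\quad T=\Big\lceil\frac\Lambda\eta\Big\rceil,\quad\xi=\min\Big\{\frac\delta4,\ \eta,\ \frac{\varepsilon}{4T}\Big\}.$$
We choose $J\ge J_0$ large in terms of these, then $C$ large, and finally $c$ so small that $K^{JT}\le n^{c_0}$. The tree has depth at most $T$, so it has at most $n$ nodes.

For part (1), fix $p$ and a set $S_0$ with $|S_0|\ge(1+\varepsilon)\kappa$. Consider a pool $U$ with $|S_0\setminus U|\le\varepsilon\kappa/2$, and put $S=S_0\cap U$ and $k=|S|$. Thus $(1+\varepsilon/2)\kappa\le k\le\Lambda\kappa$. Suppose that
$$\|p-q\|>C(\mathrm{err}_{S_0}(p)+\tau).\tag{6}$$
We claim that at least half of the sequences from $S$ delete at most $2\xi\kappa$ rules of $S$.

Put $x=p-q$, and divide $x$, $\tau$ and all residuals by $\|x\|$. Then $\|x\|=1$ and $\tau\le1/C$. The root mean square $\sigma$ of $\|e_r\|$ over $S$ is at most $2/C$. Define the ideal scores $D_t=\langle y_t,\bar A_tx\rangle$.

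**Rules of $S$ rarely have very negative scores.** Since $d_t=\bar A_tx+e_t$, condition (4) gives
$$D_t\ge\|\bar A_tx\|-\tau-2\|e_t\|.\tag{7}$$
For large $C$, Markov's inequality shows that at most $\xi\kappa$ rules of $S$ have $D_t\le-\delta/2$.

**Many rules do have very negative scores.** At least $\varepsilon\kappa/4$ rules of $S$ have $\|\bar A_tx\|\ge1/H$, since otherwise the remaining ones would contradict Lemma 1(2). Hence $\sum_{t\in S}\|\bar A_tx\|\ge2\mu\kappa$. For large $C$, (7) gives $\sum_{t\in S}D_t\ge\mu\kappa$.

By (4), $\sum_{t\in U}D_t=0$, so the negative scores have total absolute value at least $\mu\kappa$. Scores in $(-\delta,0)$ contribute at most $\mu\kappa/2$ of this. Also $\sum_{t\in U}D_t^2\le625\Lambda\kappa$, by (3) with $j=a=1$. By Cauchy–Schwarz, at least
$$\frac{(\mu\kappa/2)^2}{625\Lambda\kappa}=3\eta\kappa$$
rules have $D_t\le-\delta$.

**The computed scores are accurate.** Split $U$ into at most $\Lambda$ groups of size at most $k$. On each group, the stacked vector $(y_t)$ has norm at most $\sqrt k$. By (2), $D_t-\hat D_t$ is a sum of one term involving a word with $a=1$ and $J$ terms involving words with $a=2$. Apply (3) and (5) to each term on each group, taking $\Gamma$ to be the sign of that term. This gives
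$$\mathbb E_{\mathbf r}\sum_{t\in U\setminus\mathbf r}|D_t-\hat D_t|\le50(J+1)\Lambda k\Big((\kappa/k)^{J/2}+J\sigma\Big)\le\frac{\xi^2\kappa}4,$$
by the choice of $J$ and then $C$. So for at least half of the sequences, all but $\xi\kappa/2+J\le\xi\kappa$ rules satisfy $|D_t-\hat D_t|\le\xi$.

For such a sequence, at least $2\eta\kappa$ rules have $\hat D_t\le-\delta+\xi$, and hence so does every deleted rule. A deleted rule of $S$ therefore either has an inaccurate score or has $D_t\le-\delta/2$. There are at most $2\xi\kappa$ such rules, which proves the claim.

Now follow such sequences from the root for as long as (6) holds. In $T$ rounds, at most $2\xi T\kappa\le\varepsilon\kappa/2$ rules of $S_0$ are lost, so the claim keeps applying and the pool keeps at least $\kappa$ rules. But $T$ rounds would delete at least $\Lambda\kappa\ge K$ rules. Hence (6) fails at some node, which proves part (1).

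For part (2), let $p$ satisfy $(1+\varepsilon)\kappa$ or more rules. By Lemma 1(2), it is the unique solution of a rational linear system. Its entries thus have denominators at most $2^N$, with $N$ polynomial in the input length. Taking $\tau=2^{-2N-2}/C$ lets us recover $p$ from $q$ by continued fractions [19].

Finally, choose a branch by taking a uniform sequence at each node. By the claim, it meets a node that rounds to $p$ with probability at least $(\tfrac12(2\Lambda)^{-J})^T$. A branch has at most $T+1$ nodes, so the number of such $p$ is bounded in terms of $\varepsilon$ and $\Lambda$. Enlarge $C$ to exceed this bound. □

*Proof of Proposition 1.* Call $S\subseteq[K]$ *free* if the row $\mathbf 1^\top$ and the first $m-1$ rows of each $A_r$, $r\in S$, are linearly independent. A free set has at most $(n-1)/(m-1)\le\kappa+1$ members.

With high probability no cluster is empty. Choose targets very close to those of the uniform distribution, so that every free set is consistent. A set that is not free is consistent only on a proper affine subspace of targets, and we choose the targets outside these finitely many subspaces. The consistent sets are then exactly the free sets.

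Fix $S$ of size $k=\lceil(1-\varepsilon)\kappa\rceil$. If $S$ is not free, its rows are also dependent modulo 2. After taking complements, there are sets $Y_r\subset[m]$ with $|Y_r|\le m/2$, not all empty, such that the parity of $|\{r\in S:h_r(u)\in Y_r\}|$ is the same for all $u$. For given sets of total size $w$, this has probability at most
$$\big((1+e^{-2w/m})/2\big)^{n-1}.$$

Let $C_\varepsilon$ be a large constant. For $w\le C_\varepsilon m$, the probability is $e^{-\Omega(w\kappa)}$, against at most $n^w$ choices of sets. For larger $w$, it is at most $2^{-(1-\varepsilon/4)(n-1)}$, against at most $2^{km}\le2^{(1-\varepsilon/2)n}$ choices in total. So $S$ is free with probability $1-o(1)$.

By Markov's inequality, with high probability at least half of all $k$-sets are free. Each maximal consistent set contains at most $\binom{\lfloor\kappa\rfloor+1}{k}$ of them. Hence at least $\frac12(K/(\kappa+1))^k=2^{\Omega(\kappa)}$ maximal consistent sets have $k$ or more members. □

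## B Theoretical Justification for the Sweep

We prove Proposition 2 in three steps. Lemma 2 treats one choice of coefficients, with a failure probability too large for a union bound. Lemma 3 shows that reassigning $n^{0.6}$ points changes the norm by at most a comparable amount. Concentration of measure then reduces the failure probability enough to cover all coefficients. The last step is in the spirit of the deletion method [20].

Throughout, write
$$M=\sum_{\mathbf r}\Gamma(\mathbf r)W_{\mathbf r},\qquad Q=k^{j/2}\kappa^{(j-a)/2},\qquad\ell=2j-a,\qquad j_*=\Big\lfloor\frac{c_0\log n}{\log K}\Big\rfloor .$$
Note that $j\le j_*=o(\log n)$.

**Lemma 2.** *For fixed $a,j,k,S_1,\dots,S_j,\Gamma$, we have $\|M\|\le6jQ$ with probability $1-o(1)$, uniformly in these choices.*

*Proof of Lemma 2.* We use the trace method, with an encoding of walks in the manner of Füredi and Komlós [21]. Put $\nu=\lceil\log n\rceil$ and $L=2\ell\nu$, and expand $\operatorname{tr}(M^\top M)^\nu$.

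Adjacent open ends give a factor $\bar A_r^\top\bar A_{r'}$, which vanishes unless $r=r'$. Each term is therefore a coefficient in $[-1,1]$ times a product of $\ell\nu$ factors $g_r(u,v)$ along a cyclic sequence of points. We have $u\ne v$ unless the factor comes from two open ends.

**The expectation of a term.** Let $G_r$ be the multigraph with one edge $uv$ for each factor $g_r(u,v)$. Since
$$g_r(u,v)=\frac1m\sum_{s=1}^{m-1}e^{2\pi\mathrm is(h_r(u)-h_r(v))/m},$$
the expected product over $G_r$ equals $m^{-|E(G_r)|}$ times the number of nowhere-zero $\mathbb Z_m$-flows on $G_r$. It is zero if some vertex has degree one, where a loop counts twice. Counting all flows shows that it lies between $0$ and $m^{\mathrm{comp}(G_r)-|V(G_r)|}$, where $\mathrm{comp}$ counts connected components.

Introduce one *hub* of color $r$ for each component of $G_r$, and route each edge $uv$ through its hub. A term with nonzero expectation becomes a closed walk of $L$ steps that alternates between points and hubs. It traverses each of its edges at least twice. If it has $n_p$ points, $n_h$ hubs and $n_e$ distinct edges, then $n_e\ge n_p+n_h-1$. The expected product is therefore at most
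$$m^{n_h-n_e}\le m^{-(n_p-1)}.$$

The walk consists of $2\nu$ *segments* of $\ell$ steps, one for each word. Each segment is non-backtracking and contains $j$ hubs of distinct colors. Every hub lies in at least two segments. This is immediate for a hub at an open end. For any other hub, its component has no vertex of degree one, so it has a second edge, and that edge comes from another word. Hence $n_h\le j\nu$.

**The contribution of a shape.** The *shape* of a walk is the walk with its vertices renamed in order of first appearance. Define its *defect* as
$$d=\ell\nu-(n_p+n_h-1)\ge0 .$$
A term is determined by its shape, the labels of its points and the colors of its hubs. Each hub has at most $k$ possible colors. So a shape contributes at most
$$n^{n_p}k^{n_h}m^{-(n_p-1)}=n\,\kappa^{\ell\nu-d}(k/\kappa)^{n_h}\le nQ^{2\nu}\kappa^{-d}.\tag{8}$$

**The number of shapes.** Call a step *new* if it reaches an unvisited vertex. The new steps form a spanning tree. Call the second traversal of a tree edge a *return*, and call all other steps *irregular*. There are $n_p+n_h-1$ new steps and equally many returns, so exactly $2d$ steps are irregular. Their positions and destinations can be chosen in at most $L^{4d}$ ways.

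A return immediately after a new step would backtrack. The irregular steps and the segment boundaries cut the walk into at most $2\nu+2d$ runs, and in each run all returns precede all new steps. The types of the remaining steps can thus be chosen in at most $(\ell+1)^{2\nu+2d}$ ways.

The destination of a return is forced unless the current vertex has two or more tree edges that have been traversed exactly once so far. To count these ambiguous returns, let $f(w)$ be the number of such edges at $w$, plus one if the walk is currently at $w$. Put $\Phi=\sum_w\max\{f(w)-2,0\}$, which starts at zero. Then:

- a new step leaves $\Phi$ unchanged;
- a return does not increase $\Phi$, and an ambiguous return decreases it by at least one;
- an irregular step increases $\Phi$ by at most one.

So there are at most $2d$ ambiguous returns, with at most $L^{2d}$ choices of destinations. In total, at most $(\ell+1)^{2\nu}L^{8d}$ shapes have defect $d$.

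Since $L\le(\log n)^2$, condition (1) gives $L^8\le\kappa/2$. Summing (8) over shapes yields
$$\mathbb E\operatorname{tr}(M^\top M)^\nu\le2n\big((\ell+1)Q\big)^{2\nu}.\tag{9}$$
By Markov's inequality, $\|M\|\le2(\ell+1)Q\le6jQ$ except with probability $2n4^{-\nu}=o(1)$. □

The *incidence graph* of a configuration $h=(h_1,\dots,h_K)$ joins each point $u$ to its $K$ clusters $(r,h_r(u))$. Put $\gamma=1/(4j_*)$. Call $h$ *tidy* if both of the following hold:

- every cluster has at most $\kappa'=(1+1/\log n)\kappa$ points;
- every set of $s\le n^{0.7}$ vertices spans at most $(1+\gamma)s$ edges.

A random configuration is tidy with high probability. The first condition follows from Chernoff's bound. For the second, the graph has at most $2Km$ vertices, and any $t$ given edges are all present with probability at most $m^{-t}$. With $t=\lfloor(1+\gamma)s\rfloor+1$, a violating $s$-set exists with probability at most
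$$\binom{2Km}{s}\binom{s^2}{t}m^{-t}\le\big(2e^3K(s/m)^\gamma\big)^s\le(2e^3/K)^s.$$
Here we used $s/m\le n^{-1/4}$ and $n^{-\gamma/4}\le K^{-2}$, which hold for small $c_0$. The sum over $s\ge1$ is $o(1)$.

**Lemma 3.** *If two tidy configurations $h,h'$ agree outside a set $D$ of at most $n^{0.6}$ points, then $\|M(h)-M(h')\|\le19jQ$.*

*Proof of Lemma 3.* Write each factor as a sparse part plus a mean part:
$$\bar A_r=A_r-\tfrac1m\mathbf 1\mathbf 1^\top,\qquad B_r=(A_r^\top A_r-I)-\tfrac1m(\mathbf 1\mathbf 1^\top-I).$$
The mean parts do not depend on the configuration. Let $M^+$ be $M$ with every factor replaced by its sparse part.

**Removing the mean parts.** Expand $M(h)-M(h')$, and telescope each term that contains a mean part. Every resulting product contains a mean part and a difference of two sparse parts. That difference has $O(K|D|)$ nonzero rows and columns. Multiplying it by the sparse factors between it and the nearest mean part leaves at most $s=K^{O(j)}|D|$ nonzero rows and columns.

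A mean part restricted to $s$ rows or columns has norm at most $\sqrt{sn}/m=\kappa\sqrt{s/n}$. All other factors have norm $O(K)$, and there are $K^{O(j)}$ products. Their total norm is at most $K^{O(j)}n^{-0.2}$, which is $o(1)$ for small $c_0$. It thus suffices to show $\|M^+(h)-M^+(h')\|\le18jQ$.

**Reduction to a small subgraph.** The entries of $M^+$ are $\Gamma$-weighted counts of non-backtracking walks of length $\ell$ in the incidence graph. The $i$th cluster of such a walk belongs to a partition in $S_i$. Walks that avoid $D$ cancel in the difference. So it suffices to bound by $9jQ$, in any tidy configuration, the norm of the nonnegative matrix $N$ counting the walks that meet $D$. These walks lie in a subgraph $G$ with at most $|D|(2K+1)^{2j}\le n^{0.7}$ vertices.

**A random orientation.** By tidiness, every set $F$ of edges of $G$ has at least $|F|/(1+\gamma)$ endpoints. Hall's theorem gives a fractional matching of edges to their endpoints in which every edge has weight $1/(1+\gamma)$. By integrality of the bipartite matching polytope, this is the mean of a random matching.

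Keep the matched edges, and direct each one away from the vertex it is matched to. Every vertex then has at most one outgoing edge. Each walk is kept with probability at least $1-\ell\gamma\ge1/2$. If $N'$ counts the kept walks, then $N\le2\,\mathbb EN'$ entrywise, and so $\|N\|\le2\,\mathbb E\|N'\|$.

**The kept walks.** We now use Haagerup's decomposition [14]. A kept walk follows the directions for some number $i$ of steps and then moves against them. Indeed, the opposite change would require backtracking or two outgoing edges at one vertex.

For fixed $i$, each endpoint determines its part of the walk up to the turning vertex. The corresponding matrix therefore has entries in $\{0,1\}$ and is block diagonal, with one block for each turning vertex.

A walk has $j$ clusters and $j+1-a$ points. So a block has at most $k^j\kappa'^{\,j-a}$ ones if its turning vertex is a point, and at most $k^{j-1}\kappa'^{\,j+1-a}$ if it is a cluster. Both numbers are at most $2Q^2$, because $k\ge\kappa$ and $j=o(\log n)$. Bounding each block by its Frobenius norm and summing over $i$ gives
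$$\|N\|\le2(\ell+1)\sqrt2\,Q\le9jQ.\qquad\square$$

*Proof of Proposition 2.* By monotonicity and convexity, it suffices to consider $k=\max\{\kappa,|S_1|,\dots,|S_j|\}$ and $\Gamma$ with values $\pm1$. There are $\exp(K^{O(j_*)})$ choices of $a,j,S_1,\dots,S_j,\Gamma$, which is at most $\exp(n^{0.01})$ for small $c_0$.

Fix one choice, and let $\mathcal G$ be the set of tidy configurations with $\|M\|\le6jQ$. By Lemma 2, $\Pr(\mathcal G)\ge1/2$. A configuration consists of $n$ independent coordinates $(h_r(u))_{r\le K}$, one for each point $u$. McDiarmid's inequality [22], applied to the Hamming distance from $\mathcal G$, gives
$$\Pr(\mathcal G)\cdot\Pr\big(\mathrm{dist}(h,\mathcal G)\ge t\big)\le e^{-t^2/n}.$$
Thus $h$ is within distance $n^{0.6}$ of $\mathcal G$, except with probability $2\exp(-n^{0.2})$.

By a union bound, with high probability $h$ is tidy and is this close to $\mathcal G$ for every choice. Lemma 3 then gives $\|M(h)\|\le6jQ+19jQ=25jQ$ for all choices. □

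*Proof of Corollary 1.* For a batch of size $m$, let $\bar A_r$ and $\bar b_r$ be its covariate matrix and labels divided by $\sqrt m$, and put $\beta=1$. The proof of Theorem 1 uses only (3) and the fact that each $L_t$ is an affine subspace. It therefore suffices to prove (3) for matrices with independent $N(0,1/m)$ entries.

With high probability, $\|\bar A_r\|^2\le9\kappa$ for all $r$, and all diagonal entries of the $B_r$ have absolute value at most $m^{-1/3}$. Setting these diagonals to zero changes every $M$ by at most $K^{O(j)}m^{-1/3}=o(1)$ in norm.

Now repeat the proof of Lemma 2, taking the rows of the matrices $\bar A_r$ as hubs. A walk contributes only if every edge has even multiplicity, so again $n_h\le j\nu$, and the count of shapes is unchanged. A shape has at most $n^{n_p}(km)^{n_h}$ labelings. If its edge multiplicities are $t_e$, each labeling has expected product
$$m^{-\ell\nu}\prod_e(t_e-1)!!\le m^{-\ell\nu}L^{\ell\nu-n_e}\le m^{-\ell\nu}L^d .$$
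Hence the bound (8) holds with an extra factor $(L/m)^d$.

We may therefore take $\nu=\lceil n^{0.05}\rceil$, for which $L^9\le m/2$, and still obtain (9). The failure probability $2n4^{-\nu}$ survives a union bound over the $\exp(n^{0.01})$ choices. □
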